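# Rent-or-Buy Is Harder than Steiner Tree: Lower Bounds via Long Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the single-sink rent-or-buy problem is NP-hard to approximate within a factor of 1.29. Assuming the Unique Games Conjecture, the factor rises to 1.308. The previous bound, from 2011, was 1.278. Our bounds carry over to multicommodity and multicast rent-or-buy, virtual private network design, and single-sink buy-at-bulk.

Gupta, Kumar, Pál, and Roughgarden asked whether any of these five problems is harder to approximate than Steiner Tree. Together with the 1.288-approximation for Steiner Tree in a recent preprint of Li, Zeng, Zhang, and Zhang, our first bound shows that all five are, unless P = NP.

## 1 Introduction

We give new limits on the approximability of network design with economies of scale. Gupta, Kumar, Pál, and Roughgarden [11] approximated five such problems by solving Steiner problems on random samples of the demands. Their first open question asks whether any of the five is provably harder than Steiner Tree, assuming P ≠ NP.

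We study the most special of these problems, so that a lower bound for it applies to the other four. Our reduction starts from a coverage problem and represents each set by a long path. The intended solution buys a few paths in full. A competing solution may instead buy many short pieces, or use sources as Steiner vertices. We summarize every such solution by three numbers, and bound its cost with a single test function.

### 1.1 The Problems

**Problem 1.1 (Single-Sink Rent-or-Buy)** The input to SSRoB is an undirected graph with edge costs $c_e\ge0$, a sink $t$, sources $s_i$ with weights $w_i\ge 0$, and a number $M>0$. We may *buy* an edge $e$ for $Mc_e$ and use it without limit, or *rent* it for $c_e$ per unit of flow. We must route $w_i$ units from every $s_i$ to $t$ as cheaply as possible.

The other four problems are defined in [11].

- In *multicommodity rent-or-buy* (MRoB), each source has its own sink.
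- In *multicast rent-or-buy* (MuRoB), groups of terminals replace source-sink pairs.
- In *virtual private network design* (VPND), fixed paths must support all traffic matrices that obey given bounds $b_{in}$ and $b_{out}$ at the terminals.
- In *single-sink buy-at-bulk* (SSBaB), capacity comes from a list of cable types.

### 1.2 Overview of Results

We prove the following.

- SSRoB is NP-hard to approximate within 1.29, even when all weights are equal (Theorem 3.3).
- Under the Unique Games Conjecture (UGC), the same holds with the factor 1.308 (Theorem 3.5).
- Both bounds extend to MRoB, MuRoB, VPND, and SSBaB, and to the Stochastic Steiner Tree problem discussed in [11] (Theorem 4.1).

Li, Zeng, Zhang, and Zhang [14, Theorem 1.1] give a deterministic polynomial-time 1.288-approximation algorithm for Steiner Tree. With their theorem, our first bound answers the question of [11] affirmatively for all five problems (Corollary 4.2). Only this corollary depends on [14], which is at present a preprint.

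| Problem | Algorithm of [11] | Earlier hardness [9] | This paper, P ≠ NP | This paper, also assuming UGC |
|---|---|---|---|---|
| SSRoB | 3.55 | 1.278 | 1.29 | 1.308 |
| MRoB | 6.83 | 1.278 | 1.29 | 1.308 |
| MuRoB | 12.66 | 1.278 | 1.29 | 1.308 |
| VPND | 5.55 | 1.278 | 1.29 | 1.308 |

Table 1: The hardness bounds in the last three rows are inherited from the first. The Steiner Tree ratio of [14], 1.288, lies between the earlier bound and the new ones.

### 1.3 Related Work

#### 1.3.1 Rent-or-Buy

The closest earlier result is due to Grandoni and Rothvoß [9]. They obtained the bound 1.278 for SSRoB by adapting the facility location reduction of Guha and Khuller [10]. We keep two ideas from these papers: elements become clients at unit distance from their sets, and the price of a set is tuned against the cost of leaving elements uncovered. The stronger bound 1.463 of [10] does not transfer directly, because a rent-or-buy solution may build at any vertex.

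On the algorithmic side, Eisenbrand, Grandoni, Rothvoß, and Schäfer [7] lowered the ratio 3.55 of [11] to 2.92 by a sharper analysis of sampling. Better Steiner Tree subroutines reduce it further.

#### 1.3.2 Steiner Tree

Steiner Tree is NP-hard to approximate within 96/95 [6]. For many years the best algorithm had ratio $\ln4+\varepsilon\approx1.386$ [5]. The ratio 1.288 of [14] is still too large to give a separation from the bound of [9]. So is the computer-assisted ratio $1.27913+\varepsilon$ mentioned in a footnote of [14].

#### 1.3.3 Coverage Problems

Our unconditional result uses Feige's construction for maximum coverage [8], with the number of provers fixed at six. We need an extra property of it, which limits the benefit of building at the vertices that represent elements.

Anand and Lee [1] met the same obstacle for $k$-median when every point may be a center. They overcame it, under UGC, by putting each element in a bounded number of sets. We borrow their idea of accounting for chosen sets and chosen elements together, and our conditional result uses their hypergraph theorem. The new ingredients here are the network of long paths and its analysis.

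### 1.4 Paper Organization

Section 2 turns any suitable gap for coverage into a gap for SSRoB. Section 3 applies this reduction twice. Section 4 treats the remaining problems, and Section 5 lists open questions.

## 2 The Reduction Framework

Subsection 2.1 explains the obstacles to passing 1.278. Subsections 2.2 and 2.3 define the coverage problem and the network. Subsections 2.4 and 2.5 bound the buying and renting costs of an arbitrary solution, and Subsection 2.6 combines the bounds.

We write $z_+=\max\{z,0\}$ and $[k]=\{1,\dots,k\}$. For a subgraph $F$, let $c(F)$ be its total edge cost and $d(s,F)$ the distance from $s$ to its nearest vertex.

### 2.1 Preliminaries and Motivation

We start with a standard description of optimal solutions (see e.g. [12]).

**Lemma 2.1** *The optimal cost of an SSRoB instance equals each of the following.*

*(a) The minimum of $\sum_e c_e\min\{M,x_e\}$ over all choices of one $s_i$-$t$ path per source, where $x_e$ is the weight routed over $e$.*

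*(b) The minimum of $M\,c(F)+\sum_i w_i\,d(s_i,F)$ over all trees $F$ containing $t$.*

*Proof:* Both expressions are costs of feasible solutions. Conversely, take an optimal solution, give its bought edges length zero, and route all sources along a shortest-path tree rooted at $t$. For this routing, the expression in (a) is at most the optimal cost.

Flow values do not decrease toward $t$. Hence $t$ and the edges with $x_e\ge M$ form a tree $F$, and for this $F$ the expression in (b) is no larger than that in (a). ■

The rest of this subsection is informal and is not used in the proofs. Suppose we create a source for each element and a vertex for each set, and join each set to its elements and to the sink by unit edges. A covered element pays 1 and an uncovered element pays 2. Let a perfect cover cost $f$ to buy. On hard coverage instances, buying $x$ times as many sets leaves about an $e^{-x}$ fraction uncovered, so the gap is
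$$\max_f\ \min_x\ \frac{1+fx+e^{-x}}{1+f}\approx1.278 .$$

Moving the sink farther away fails for two reasons.

1. A solution can connect set vertices through sources, at a length of about 1 each, while the intended solution pays for the longer sink edges.
2. A source in the bought tree is at distance 2 from every source with which it shares a set. A few such sources may therefore cap almost every distance at 2.

Replacing each set by a long path addresses the first problem, since the sink edge becomes a negligible part of the cost of a set. It also weakens the second, since a bought source helps only near its own position along the paths. To finish, we need set systems in which a few elements cannot share sets with almost all the others.

### 2.2 Robust Coverage

A *coverage instance* consists of $n$ elements, an indexed family of sets whose union contains all of them, and a positive rational $N$ that is at most the number of sets.

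Let $\mathcal A$ be a collection of sets and $\mathcal B$ a collection of elements. An element $e$ is *missed* by $(\mathcal A,\mathcal B)$ if no set of $\mathcal A$ contains $e$, and no set of the instance contains both $e$ and a member of $\mathcal B$.

**Definition 2.2** Fix an integer $q\ge2$ and reals $0<\alpha\le1$ and $\beta,\gamma>0$. A coverage instance is

- *$\varepsilon$-complete* if some collection of at most $(1+\varepsilon)N$ sets covers at least a $1-\varepsilon$ fraction of the elements;
- *$\varepsilon$-sound* if every pair $(\mathcal A,\mathcal B)$ misses at least a
$$\left(\alpha-\beta\frac{|\mathcal A|}{N}-\gamma\frac{|\mathcal B|}{N}\right)_+^{q}-\varepsilon$$
fraction of the elements.

The tuple $(q,\alpha,\beta,\gamma)$ is *hard* if, for every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $\varepsilon$-complete instances from $\varepsilon$-sound ones.

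### 2.3 The Network

Fix a rational $f>0$ and a large integer $m$, and set $\varepsilon=1/m^2$. Constants in $O(\cdot)$ will be independent of $m$ and of the coverage instance. Figure 1 gives the construction, which takes polynomial time for fixed $m$.

> **Input:** a coverage instance with $n$ elements and parameter $N$. Let $R=\lceil N\rceil$.
>
> 1. (*Lanes*) For each set $S$, create a path $(S,1),\dots,(S,m^2)$ with edges of cost $1/m$. Call it the *lane* of $S$.
> 2. (*Sink edges*) Join each $(S,1)$ to the sink $t$ by an edge of cost 2.
> 3. (*Sources*) For each element $e$, position $i\in[m^2]$, and $r\in[R]$, create a source $(e,i,r)$ of weight $1/(nm^2R)$.
> 4. (*Arms*) Whenever $e\in S$, join $(e,i,r)$ to $(S,i)$ by an edge of cost 1, called an *arm*.
> 5. (*Price*) Set $M=f/(Nm)$.

Figure 1: The SSRoB instance. Its weights are equal and sum to 1.

**Lemma 2.3** *If the coverage instance is $\varepsilon$-complete, then the optimal cost is at most $1+f+O(1/m)$.*

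*Proof:* Buy the lanes and sink edges of the promised sets. This costs at most
$$M(1+\varepsilon)N(m+2)=f(1+\varepsilon)(1+2/m).$$
The sources of covered elements each rent one arm. The other sources have total weight at most $\varepsilon$ and are within distance $m+3$ of the sink. The renting cost is thus at most $1+\varepsilon(m+2)$. ■

### 2.4 Bounding the Buying Cost

Fix any tree $F$ containing $t$. A *hub* is a source that belongs to $F$. Deleting $t$ and the hubs from $F$ leaves subpaths of lanes, which we call *segments*. A segment may be a single vertex.

Let $H$ be the number of hubs, $P$ the number of segments, and $K$ the total number of vertices in segments. The three numbers that summarize $F$ are
$$x=\frac{K-P}{Nm^2},\qquad \nu=\frac{P}{Nm},\qquad \eta=\frac{H}{Nm}.$$

**Lemma 2.4** $M\,c(F)\ge f\,(x+\nu+\eta)$.

*Proof:* Root $F$ at $t$. The parent edge of a hub is an arm. The parent edge of the highest vertex of a segment is an arm or a sink edge. These $H+P$ edges are distinct and each costs at least 1. The segments contain $K-P$ further edges of cost $1/m$. Therefore
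$$c(F)\ge H+P+\frac{K-P}{m}=Nm(x+\nu+\eta).\qquad ■$$

### 2.5 Bounding the Renting Cost

We apply soundness once for each position and each radius. For $i\in[m^2]$ and $j\in\{0,\dots,2m-1\}$, define
$$\mathcal A_{ij}=\{S:\ (S,i')\in F\text{ for some } i' \text{ with }|i-i'|\le j\},$$
$$\mathcal B_{ij}=\{e':\ \text{some hub }(e',i',r')\text{ has }|i-i'|\le j-m\}.$$
In particular, $\mathcal B_{ij}$ is empty when $j<m$.

**Lemma 2.5** *Let $s=(e,i,r)$ be a source that is not a hub. If $(\mathcal A_{ij},\mathcal B_{ij})$ misses $e$, then $d(s,F)\ge1+(j+1)/m$.*

*Proof:* All distances are multiples of $1/m$. So if the claim fails, there is a path from $s$ to $F$ of length at most $1+j/m$. Its first edge is an arm to some $(S,i)$ with $e\in S$. The remainder has length at most $j/m<2$, and so contains no sink edge and at most one arm.

If the remainder contains no arm, it ends at a vertex $(S,i')\in F$ with $|i-i'|\le j$. Then $S\in\mathcal A_{ij}$.

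Otherwise it follows the lane to some $(S,i')$ with $|i-i'|\le j-m$, and then takes an arm to a source $(e',i',r')$ with $e'\in S$. Every edge at a source is an arm, so the path ends there and this source is a hub. Then $e'\in\mathcal B_{ij}$, and $S$ contains both $e$ and $e'$.

In both cases $e$ is not missed, a contradiction. ■

The average sizes of $\mathcal A_{ij}$ and $\mathcal B_{ij}$ grow at most linearly with the radius. To record this, define for $\rho\in[0,2]$
$$g(\rho)=\alpha-\beta\,(x+2\nu\rho)-2\gamma\eta\,(\rho-1)_+ . \tag{1}$$

**Lemma 2.6** *If the coverage instance is $\varepsilon$-sound, then*
$$\sum_s w_s\,d(s,F)\ \ge\ 1+\int_0^2 g(\rho)_+^q\,d\rho-2\varepsilon-\frac{1+3\eta}{m}.$$

*Proof:* Fix $j$ and put $\rho_j=(j+\frac12)/m$. A segment with $k$ vertices places its set in $\mathcal A_{ij}$ for at most $k+2j$ positions $i$. Hence
$$\frac1{m^2}\sum_i\frac{|\mathcal A_{ij}|}{N}\le\frac{K+2jP}{Nm^2}=x+2\nu\rho_j. \tag{2}$$
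A hub contributes to $\mathcal B_{ij}$ for at most $2(j-m)+1$ positions if $j\ge m$, and for none otherwise. Hence
$$\frac1{m^2}\sum_i\frac{|\mathcal B_{ij}|}{N}\le2\eta\,(\rho_j-1)_+ . \tag{3}$$

Let $\mu_j$ be the total weight of the sources $(e,i,r)$ for which $(\mathcal A_{ij},\mathcal B_{ij})$ misses $e$. The function $(y,z)\mapsto(\alpha-\beta y-\gamma z)_+^q$ is convex and is nonincreasing in each argument. Soundness at each position, Jensen's inequality, and (2)–(3) therefore give
$$\mu_j\ge g(\rho_j)_+^q-\varepsilon. \tag{4}$$

Now consider a source $s$ that is counted in $\mu_j$ for exactly $k$ values of $j$. If $s$ is not a hub, then $d(s,F)\ge1+k/m$. This is clear when $k=0$. Otherwise the largest of these values of $j$ is at least $k-1$, and Lemma 2.5 applies to it.

If $s$ is a hub, the same inequality fails by at most 3. The hubs have total weight $H/(nm^2R)\le\eta/m$. Summing over all sources,
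$$\sum_s w_s\,d(s,F)\ge1+\frac1m\sum_{j=0}^{2m-1}\mu_j-\frac{3\eta}{m}. \tag{5}$$

Finally, $g_+^q$ is nonincreasing with values in $[0,1]$. So the Riemann sum $\frac1m\sum_j g(\rho_j)_+^q$ is within $1/m$ of $\int_0^2g_+^q$. Substituting (4) into (5) finishes the proof. ■

### 2.6 Certificates

It remains to bound the sum of the two costs over all $x,\nu,\eta\ge0$. We do so by replacing $g(\rho)_+^q$ with a tangent line at each radius.

**Definition 2.7** A continuous function $h:[0,2]\to[0,\infty)$ is an *$f$-certificate* for $(q,\alpha,\beta,\gamma)$ if each of
$$C_1=q\beta\int_0^2h^{q-1}d\rho,\qquad C_2=2q\beta\int_0^2\rho\,h^{q-1}d\rho,\qquad C_3=2q\gamma\int_1^2(\rho-1)\,h^{q-1}d\rho$$
is at most $f$. Its *value* is
$$\Gamma=1+q\alpha\int_0^2h^{q-1}d\rho-(q-1)\int_0^2h^q\,d\rho .$$

The three conditions say that, in the linearized problem, buying lane length, starting a segment, and adding a hub each save no more than they cost.

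**Theorem 2.8** *Suppose a hard tuple has an $f$-certificate of value $\Gamma>1+f$, where $f>0$ is rational. Then SSRoB with equal weights is NP-hard to approximate within any constant factor less than $\Gamma/(1+f)$.*

*Proof:* Apply Figure 1 to an $\varepsilon$-sound instance, and let $F$ attain the minimum in Lemma 2.1(b). We show that its cost is at least $\Gamma-O(1/m)$. By Lemma 2.4 we may assume that $\eta\le\Gamma/f$. Lemmas 2.4 and 2.6 then bound the cost below by
$$1+f(x+\nu+\eta)+\int_0^2g(\rho)_+^q\,d\rho-O(1/m). \tag{6}$$

By convexity, $z_+^q\ge qh^{q-1}z-(q-1)h^q$ for every real $z$ and every $h\ge0$. We apply this with $z=g(\rho)$ and $h=h(\rho)$, and integrate using (1):
$$\int_0^2g(\rho)_+^q\,d\rho\ \ge\ \Gamma-1-C_1x-C_2\nu-C_3\eta\ \ge\ \Gamma-1-f(x+\nu+\eta).$$
Thus (6) is at least $\Gamma-O(1/m)$.

By Lemma 2.3, an $\varepsilon$-complete instance yields cost at most $1+f+O(1/m)$. Taking $m$ to be a large enough constant proves the theorem. ■

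## 3 Lower Bounds for Single-Sink Rent-or-Buy

Subsection 3.1 constructs a hard tuple, and Subsection 3.2 gives a certificate for it. Subsection 3.3 does the same under UGC.

### 3.1 A Hard Tuple

A *Label Cover* instance is a bipartite graph with sides $U$ and $V$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\lambda$ *satisfies* the edge $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$.

The next statement follows from the PCP theorem [2, 3] and parallel repetition [15], applied to the clause-variable game of Feige's 3SAT-5 [8].

**Theorem 3.1 ([2, 3, 8, 15])** *For every $\delta>0$ there are fixed label sets for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction. This holds even when the graph is regular on each side and every $\pi_{uv}$ is onto.*

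**Lemma 3.2** *The tuple $(q,\alpha,\beta,\gamma)=\left(6,\frac{35}{36},\frac5{36},\frac{35}6\right)$ is hard.*

*Proof:* Let $\theta=5/6$. Given $\varepsilon$, choose an integer $T$ with $\theta^T\le\varepsilon/2$, and apply Theorem 3.1 with $\delta=\varepsilon/(30T^2)$.

The elements are all tuples $(v,u_1,\dots,u_6,z)$, where $v\in V$, the $u_i$ are neighbors of $v$ (not necessarily distinct), and $z:\Sigma_V\to[6]$. For each $u\in U$ and $a\in\Sigma_U$ there is a set
$$S_{u,a}=\{(v,u_1,\dots,u_6,z):\ u_i=u\text{ and }z(\pi_{uv}(a))=i\text{ for some }i\in[6]\}.$$
Put $N=|U|$. The instance has polynomial size, and every element lies in some set because the maps are onto.

By regularity, a uniform element is obtained by choosing $v$ uniformly, then six independent uniform neighbors of $v$, and then a uniform $z$. Each $u_i$ is uniform in $U$.

*Completeness.* Suppose $\lambda$ satisfies all edges. The element $(v,u_1,\dots,u_6,z)$ lies in $S_{u_i,\lambda(u_i)}$ for $i=z(\lambda(v))$. So the $N$ sets $S_{u,\lambda(u)}$ cover everything.

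*Soundness.* Suppose every labeling satisfies at most a $\delta$ fraction of the edges, and fix $(\mathcal A,\mathcal B)$. Let $L(u)=\{a:S_{u,a}\in\mathcal A\}$. Let $D\subseteq U$ consist of the vertices that occur in members of $\mathcal B$, so that $|D|\le6|\mathcal B|$. Define
$$p(u)=\begin{cases}\theta^{|L(u)|}&\text{if }u\notin D,\\ 0&\text{if }u\in D.\end{cases}$$

Condition on $(v,u_1,\dots,u_6)$ and put $Q_i=\pi_{u_iv}(L(u_i))$. The element lies in a set of $\mathcal A$ exactly when $z(b)=i$ for some $i$ and some $b\in Q_i$. It can share a set with a member of $\mathcal B$ only if some $u_i\in D$. We distinguish three cases.

1. *The $Q_i$ are pairwise disjoint.* The element avoids all sets of $\mathcal A$ with probability $\theta^{\sum_i|Q_i|}$ over $z$. Since $|Q_i|\le|L(u_i)|$, it is missed with probability at least $\prod_ip(u_i)$.
2. *Some $|L(u_i)|$ exceeds $T$.* Then $\prod_ip(u_i)\le\theta^T$.
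3. *All six lists have size at most $T$, and two of the $Q_i$ intersect.*

To bound the probability of the third case, let $\tau$ be the probability that $|L(u_1)|,|L(u_2)|\le T$ and $Q_1\cap Q_2\neq\emptyset$. Consider the following random labeling. Each $u$ takes a uniform label from $L(u)$. Independently, each $v$ picks a uniform neighbor $u'$ and a fresh uniform label $a\in L(u')$, and takes the label $\pi_{u'v}(a)$. An arbitrary label is used whenever a list is empty.

This labeling satisfies a uniform edge with probability at least $\tau/T^2$, so $\tau\le T^2\delta$. By a union bound over the 15 pairs of indices, the third case has probability at most $15T^2\delta=\varepsilon/2$.

Combining the cases, the fraction of missed elements is at least $\mathbf E[\prod_ip(u_i)]-\varepsilon$. The $u_i$ are independent given $v$, so Jensen's inequality yields
$$\mathbf E\Big[\prod_ip(u_i)\Big]=\mathbf E_v\Big[\big(\mathbf E_{u\sim v}\,p(u)\big)^6\Big]\ge\big(\mathbf E_u\,p(u)\big)^6. \tag{7}$$

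The linear function $\frac5{36}(7-k)$ agrees with the convex function $\theta^k$ at $k=1$ and $k=2$. It is therefore at most $\theta^k$ at every integer $k\ge0$. Consequently, for every $u$,
$$p(u)\ge\tfrac5{36}\big(7-|L(u)|-7\cdot\mathbf 1[u\in D]\big).$$
Averaging over $U$ gives
$$\mathbf E_u\,p(u)\ge\frac{35}{36}-\frac5{36}\cdot\frac{|\mathcal A|}N-\frac{35}6\cdot\frac{|\mathcal B|}N .$$
The left side is also nonnegative. With (7), this shows that the instance is $\varepsilon$-sound. ■

The number six is a compromise. More provers bring the uncovered fraction closer to its limiting value, but they also make each hub useful to more sources.

### 3.2 The Bound 1.29

Our certificates are piecewise linear, so their integrals have closed forms. If $\varphi$ is linear on $[\rho_0,\rho_0+\ell]$ and runs from $a$ to $b\ne a$, then over this interval
$$J_k:=\int\varphi^k\,d\rho=\frac{\ell\,(a^{k+1}-b^{k+1})}{(k+1)(a-b)},\qquad \int(\rho-\rho_0)\,\varphi^k\,d\rho=\frac{\ell\,(aJ_k-J_{k+1})}{a-b}. \tag{8}$$

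**Theorem 3.3** *SSRoB is NP-hard to approximate within a factor of 1.29, even when all weights are equal.*

*Proof:* Use the tuple of Lemma 3.2 and $f=3/10$. Let $\varphi$ interpolate linearly between
$$\varphi(0)=1.03,\qquad\varphi(1)=0.88,\qquad\varphi(1.92)=\varphi(2)=0,$$
and let $h=\frac56\varphi$. Formula (8) gives the following values, each to within $10^{-6}$.

| Interval | $\int\varphi^5$ | $\int\varphi^6$ | $\int\rho\,\varphi^5$ | $\int(\rho-1)_+\varphi^5$ |
|---|---|---|---|---|
| $[0,1]$ | 0.810720 | 0.782094 | 0.352988 | 0 |
| $[1,2]$ | 0.080919 | 0.061036 | 0.091554 | 0.010635 |
| $[0,2]$ | 0.891639 | 0.843130 | 0.444542 | 0.010635 |

With $\kappa=(5/6)^6=15625/46656$, we obtain
$$C_1=\kappa\!\int\!\varphi^5<0.2987,\qquad C_2=2\kappa\!\int\!\rho\,\varphi^5<0.2978,\qquad C_3=84\kappa\!\int\!(\rho-1)_+\varphi^5<0.2993 .$$
So $h$ is an $f$-certificate. Its value is
$$\Gamma=1+\kappa\Big(7\!\int\!\varphi^5-5\!\int\!\varphi^6\Big)>1.678 .$$
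Since $1.29\,(1+f)=1.677$, Theorem 2.8 completes the proof. ■

### 3.3 A Larger Bound from Unique Games

Under Khot's Unique Games Conjecture [13], a better tuple is available from the following theorem of Anand and Lee.

**Theorem 3.4 ([1])** *Assume UGC. For every integer $d\ge3$ and every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a $d$-uniform hypergraph.*

*(a) Some set containing at most a $\frac1{d-1}+\varepsilon$ fraction of the vertices meets at least a $1-\varepsilon$ fraction of the hyperedges.*

*(b) For every $\xi\in[0,1]$, every set containing a $\xi$ fraction of the vertices meets at most a $1-(1-\xi)^d+\varepsilon$ fraction of the hyperedges.*

**Theorem 3.5** *Assuming UGC, SSRoB is NP-hard to approximate within a factor of 1.308, even when all weights are equal.*

*Proof:* Take $d=30$. View hyperedges as elements and vertices as sets, and let $N$ be the number of vertices divided by 29. In case (a) the instance is $29\varepsilon$-complete.

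A hyperedge is missed by $(\mathcal A,\mathcal B)$ exactly when it avoids $\mathcal A$ and all vertices of the hyperedges in $\mathcal B$. These vertices make up at most a $(|\mathcal A|+30|\mathcal B|)/(29N)$ fraction of the total. So in case (b) the instance is $\varepsilon$-sound for the tuple $\left(30,1,\frac1{29},\frac{30}{29}\right)$, which is therefore hard.

Let $f=0.336$, and let $h$ interpolate linearly between $h(0)=0.972$, $h(1)=0.943$, and $h(2)=0.763$. By (8), to within $10^{-6}$,
$$\int h^{29}=0.324471,\quad\int h^{30}=0.309876,\quad\int\rho\,h^{29}=0.162310,\quad\int(\rho-1)_+h^{29}=0.005318 .$$
Hence $C_1<0.3357$, $C_2<0.3359$, $C_3<0.3302$, and $\Gamma>1.7476$. Since $1.308\,(1+f)<1.7475$, Theorem 2.8 applies. ■

## 4 The Other Network Design Problems

The remaining reductions are standard. Recall that in Stochastic Steiner Tree we buy some edges, observe a random set of sources, and then connect those sources to the sink at prices inflated by a factor $\sigma$.

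**Theorem 4.1** *MRoB, MuRoB, VPND, SSBaB, and Stochastic Steiner Tree are NP-hard to approximate within 1.29. Assuming UGC, they are NP-hard to approximate within 1.308.*

*Proof:* Our reduction creates a gap between optimal values. It thus suffices to express the instance of Figure 1 in each problem while preserving its optimal value, up to a known scale factor. Let $k$ be the number of sources. Multiply all weights and $M$ by $k$, so that every weight is 1. For large $m$ we have $M<k$.

- *MRoB and MuRoB.* Use the pairs $(s_i,t)$.
- *VPND.* Set $b_{out}(t)=M$ and $b_{in}(s_i)=1$ for all $i$, with all other thresholds zero. If $x_e$ of the $t$-$s_i$ paths use $e$, then the largest load on $e$ from a valid traffic matrix is $\min\{M,x_e\}$. Now apply Lemma 2.1(a).
- *SSBaB.* Offer one cable of capacity 1 and cost 1, and one of capacity $k$ and cost $M$. Any cable installation yields an SSRoB solution of no greater cost. Conversely, the flows in Lemma 2.1(a) are integers at most $k$, so cables carry them at the same cost.
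- *Stochastic Steiner Tree.* Let the random set be one uniformly chosen source, and put $\sigma=k/M>1$. With an optimal second stage, the expected cost of a first-stage edge set is $1/M$ times the SSRoB cost of buying that set and renting optimally. ■

Theorems 3.3 and 4.1, together with [14, Theorem 1.1], answer the question of [11].

**Corollary 4.2** *Unless P = NP, each of SSRoB, MRoB, MuRoB, VPND, and SSBaB is strictly harder to approximate than Steiner Tree. Steiner Tree has a deterministic polynomial-time 1.288-approximation algorithm [14], while none of the five has a deterministic polynomial-time 1.29-approximation algorithm.*

## 5 Future Directions

We end with three questions.

1. What is the approximation threshold of SSRoB? We do not claim that either of our constants is tight. In particular, is SSRoB as hard as facility location?
2. Which tuples are hard in the sense of Definition 2.2? By Theorem 2.8, a better tuple would improve all of our bounds with no further analysis of networks.
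3. Is MRoB strictly harder than SSRoB? Our instances have one sink, so a separation would require a construction that makes real use of several.

## References

[1] A. Anand and E. Lee. Separating k-median from the supplier version. In *Proceedings of IPCO*, 2024.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[3] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

[5] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60(1), 2013.

[6] M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: Inapproximability results. *Theoretical Computer Science*, 406(3):207–214, 2008.

[7] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Connected facility location via random facility sampling and core detouring. *Journal of Computer and System Sciences*, 76(8):709–726, 2010.

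[8] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[9] F. Grandoni and T. Rothvoß. Approximation algorithms for single and multi-commodity connected facility location. In *Proceedings of IPCO*, 2011.

[10] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31(1):228–248, 1999.

[11] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. Manuscript of November 30, 2005. (Journal version in *Journal of the ACM*, 54(3), 2007.)

[12] D. R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *Proceedings of FOCS*, pages 613–623, 2000.

[13] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, pages 767–775, 2002.

[14] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, December 2026.

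[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
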